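# When Is a Sum of Independent Integer Random Variables Gaussian on Residue Classes?

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $S$ be a sum of independent random variables with values in $\{0,\dots,k-1\}$, and let $\sigma$ be its standard deviation. Daskalakis, Diakonikolas, O'Donnell, Servedio and Tan proved that if $\sigma\gg k^9$, then $S$ is close in total variation to $cZ+Y$. Here $Z$ is a discretized normal, $Y$ is an independent residue modulo $c$, and the period $c$ is less than $k$. How large must $\sigma$ be if the period may be longer than the range of the summands?

We show that the threshold is $k\log k/\log\log k$, only slightly above the threshold $k$ of the ordinary central limit theorem. More precisely, the worst-case error is
$$\Theta\left(\min\left\{1,\ \left(\frac{k}{\sigma}\cdot\frac{\log\sigma}{\log(\sigma/k)}\right)^{1/3}\right\}\right).$$
The upper bound holds for all $\sigma\ge 2k$, and the lower bound holds from a constant multiple of $k$ up to $k^{5/2}$. We also determine the length of the period. Long periods are essential: periods below $k$ can fail even when $\sigma=k^2$. The proof extends to unbounded summands, where it gives a sharp Berry–Esseen theorem in total variation with no arithmetic hypothesis.

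## 1 Introduction

A sum of many small independent terms has an approximately normal distribution function. For integer terms the individual probabilities may still be far from normal, for example because the sum prefers even values. Classical local limit theorems assume that this does not happen. The limit theorem of [DDOST13] makes no such assumption: it says that any sum with large enough variance is normal on each residue class of some modulus. In this paper we determine when this description starts to be valid.

### 1.1 Long periods

A *$k$-SIIRV* is a sum $S=X_1+\dots+X_n$ of independent, arbitrarily distributed random variables on $\{0,\dots,k-1\}$. Write $\mu$ and $\sigma^2$ for its mean and variance. A *$c$-approximant* of $S$ is a random variable $cZ+Y$, where $Z$ is $N(\mu/c,\sigma^2/c^2)$ rounded to the nearest integer and $Y$ is an independent variable on $\{0,\dots,c-1\}$.

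Let $\Delta_c(S)$ be the total variation distance from $S$ to its nearest $c$-approximant, and put
$$\Delta(S)=\min_{1\le c\le\sigma}\Delta_c(S).$$
Some cap on $c$ is needed, since for huge $c$ one has $Z\approx0$ and can take $Y=S$.

In [DDOST13] the period is a common divisor of the frequently used step sizes, so it is less than $k$. To see why a longer period can be better, let $m=k-1$, let $W,W'$ be independent $\mathrm{Bin}(N,1/2)$ variables with $1\ll N\ll k$, and take
$$S=mW+(m-1)W'=(2m-1)\frac{W+W'}2+\frac{W-W'}2 .$$
The residue of $S$ modulo $m$ reveals $W'$, which is strongly correlated with $S$. The modulus $m-1$ fails in the same way. But the residue modulo $2m-1$ reveals only $W-W'$, which is uncorrelated with $W+W'$. The right period here is a *sum* of step sizes.

**The main results.** A period of this kind exists for every $k$-SIIRV, almost as soon as the central limit theorem applies. Throughout, for $\sigma\ge2k$, we write
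$$R=\frac{\sigma}{k},\qquad d=\frac{\log\sigma}{\log R}=1+\frac{\log k}{\log R}.$$
All implied constants are absolute.

**Theorem 1.1 (Main limit theorem).** *Let $S$ be a $k$-SIIRV with $\sigma\ge2k$, and let $0<\epsilon\le1$. If $\sigma\ge kd/\epsilon^3$, then $\Delta_c(S)=O(\epsilon)$ for some positive integer $c\le kd/\epsilon^2$.*

Both the hypothesis on $\sigma$ and the bound on $c$ are best possible.

**Theorem 1.2 (Converse).** *There are constants $\kappa,K>0$ with the following property. Let $0<\epsilon\le1$ and $Kk/\epsilon^2\le\sigma\le k^2/\epsilon$. Then there is a $k$-SIIRV $S$ of variance $\sigma^2$ such that every $c\le\sigma$ with $\Delta_c(S)\le\kappa\epsilon$ satisfies*
$$kd/\epsilon^2\le c\le\epsilon\sigma .$$
*In particular, $\Delta(S)>\kappa\epsilon$ if $\sigma<kd/\epsilon^3$.*

**Corollary 1.3.** *There is a constant $K'$ such that, for $K'k\le\sigma\le k^{5/2}$, the supremum of $\Delta(S)$ over $k$-SIIRVs of variance $\sigma^2$ is $\Theta(\min\{1,(kd/\sigma)^{1/3}\})$.*

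As $k\to\infty$, the quantity $kd/\sigma$ tends to zero exactly when $\sigma=\omega(k\log k/\log\log k)$. The case $\epsilon=1$ of Theorem 1.2 shows that periods $c<k$ can fail throughout $Kk\le\sigma\le k^2$. We do not claim that the cube-root rate is tight for $\sigma\gg k^{5/2}$.

### 1.2 Prior work and our techniques

The closest result is Corollary 4.5 of [DDOST13]. It gives $\Delta_c(S)=O(\epsilon)$ for some $c<k$ when $\sigma=\Omega(k^9\epsilon^{-3}\log(1/\epsilon))$. Its proof uses discretized normal approximation by Stein's method [CGS11], which requires approximate invariance under a unit shift.

Several later papers analyze such sums. Diakonikolas, Kane and Stewart [DKS16] proved that $k$-SIIRVs have nearly sparse Fourier transforms, and used this to learn them from $\tilde O(k/\epsilon^2)$ samples in time $\tilde O(k^3/\epsilon^2)$. De, Long and Servedio [DLS18] proved limit theorems based on shift invariance at several scales, for sums whose terms take a bounded number of values in total. Dolgopyat and Hafouta [DH22] obtained local expansions of all orders, with periodic terms, for arbitrary bounded summands. Their results are finer than ours for fixed $k$ and $\sigma\to\infty$, but their constants depend on $k$. We know of no earlier theorem that gives the form $cZ+Y$ for all $k$-SIIRVs in any part of the range $\sigma=o(k^2)$.

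**The idea behind Theorem 1.1.** Shifting a Gaussian density by $c$ multiplies it, to first order, by $1+c(x-\mu)/\sigma^2$. By Stein's method it suffices to find one integer $c$ whose shift has this effect on the law of $S$.

A weighted combination of shifts by the individual step sizes has the right effect, but its weights are not integers. We round them at random, as in Maurey's empirical method [Pis81], and add up the chosen steps to get $c$.

The rounding error depends on how far a typical step moves the law of $S$ in Hellinger distance. We bound this by an entropy increment, following the Avez and Kaimanovich–Vershik method in the quantitative form of [BDKY15]. The resulting statement is close in spirit to Croot–Sisask almost-periodicity [CS10]. Used directly, it would give $\log\sigma$ in place of $d$. We gain the factor $\log R$ by applying it to a small random part of the sum, and then passing to the whole sum with a Hellinger form of Stam's inequality [Sta59, Kag01].

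**The idea behind Theorem 1.2.** We use about $d$ arithmetically unrelated step sizes of order $k$, which together carry an $\epsilon^2$ share of the variance. A good period must contain each step size in proportion to its weight, and so must contain it at least once. Thus an $\epsilon^2$ share of the period already has length about $kd$.

### 1.3 Discussion: unbounded summands and learning

The definition of $\Delta(S)$ makes sense for any integer summands of finite variance, and our proof needs only a Lindeberg-type condition. This gives the following result, proved in Appendix A.

**Corollary 1.4.** *Let $S$ be any sum of independent integer random variables with Lyapunov ratio $L=\sigma^{-3}\sum_i\mathbf E|X_i-\mathbf EX_i|^3\le1/16$. Then*
$$\Delta(S)=O\left(\left(\frac{L\log\sigma}{\log(1/L)}\right)^{1/5}\right).$$
*Conversely, for each $0<\epsilon\le1$ there are such sums with $L$ arbitrarily small, $L\log\sigma/\log(1/L)\le2\epsilon^5$, and $\Delta(S)>\kappa\epsilon$.*

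Theorem 1.1 also brings the sample complexity of the learning strategy of [DDOST13] from $k^9$ down to nearly linear in $k$.

**Corollary 1.5.** *Given samples from any distribution within distance $\epsilon$ of a $k$-SIIRV, one can learn it to accuracy $O(\epsilon)$, with probability $9/10$, using $\tilde O(k/\epsilon^5)$ samples and $\tilde O(k^2/\epsilon^6)$ operations.*

The dependence on $\epsilon$ is worse than in [DKS16], but the target need not be an exact $k$-SIIRV.

## 2 Definitions and Basic Tools

### 2.1 Definitions

Until Section 5, the $X_i$ are arbitrary independent integer random variables of finite variance. Let $P$ be the mass function of $S$. For $A\subseteq[n]$, let $P_A$ be the mass function of $S_A=\sum_{i\in A}X_i$, and put $P_{-i}=P_{[n]\setminus\{i\}}$. For a function $p$ on $\mathbb Z$, define
$$(\tau_bp)(x)=p(x-b),\qquad (Mp)(x)=(x-\mu)p(x).$$

Let $X_i'$ be an independent copy of $X_i$, and let $B_i=X_i-X_i'$. The *weight* of an integer $b\ge1$ is $\lambda_b=\sum_i\Pr[B_i=b]$. Sums over $b$ range over positive integers, so
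$$\sum_b\lambda_bb^2=\sigma^2 .$$

The Hellinger distance is $H(p,q)=\|\sqrt p-\sqrt q\|_2$. We write $h(p,b)=H(p,\tau_bp)^2$, which is even in $b$. Shannon entropy, in nats, is denoted by $\mathrm{Ent}$.

### 2.2 Basic results from probability

We use the following standard facts.

1. For mass functions, $\|p-q\|_1\le2H(p,q)$ and $H(p,q)^2\le\mathrm{KL}(p\|q)$. For any nonnegative summable functions, $H(p,q)^2\le\|p-q\|_1$. Convolution with a mass function does not increase $H$ or the $\ell_1$ norm.
2. $\mathrm{Ent}(S_A)\le\mathrm{Ent}(S)\le\frac12\log(2\pi e(\sigma^2+1/12))$.
3. $d_{\rm TV}(N(\mu,\sigma^2),N(\mu',\sigma'^2))=O((|\mu-\mu'|+|\sigma-\sigma'|)/\sigma)$.
4. (Stein's equation; [CGS11, Lemma 2.4], rescaled.) Let $G\sim N(\mu,\sigma^2)$. For each Borel set $A\subseteq\mathbb R$ there is an absolutely continuous $f$, with $|f|\le2/\sigma$ and $|f'|\le2/\sigma^2$, such that almost everywhere
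$$\sigma^2f'(w)-(w-\mu)f(w)=\mathbf 1_A(w)-\Pr[G\in A].$$

We also need a form of Stam's inequality, which is proved in Appendix B.

**Lemma 2.1.** *Let $p_1,\dots,p_m$ be mass functions on $\mathbb Z$, where $m\ge2$. If $h(p_j,b)\le\eta$ for every $j$, then $h(p_1*\dots*p_m,b)=O(\eta/m+\eta^2)$.*

## 3 A useful criterion: one shift that acts as it would on a Gaussian

The next lemma reduces the limit theorem to a statement about a single shift.

**Lemma 3.1.** *Suppose that a positive integer $c$ satisfies*
$$\Big\|\tau_cP-P-\frac c{\sigma^2}MP\Big\|_1\le\delta\,\frac c\sigma .$$
*Then $\Delta_c(S)=O(\delta+c/\sigma)$.*

*Proof.* Let $Y=S\bmod c$ and $W=S+cU$, where $U$ is uniform on $[0,1)$ and independent of $S$. Let $G\sim N(\mu,\sigma^2)$ be independent of both.

Fix Borel sets $A_0,\dots,A_{c-1}$. Let $f_y$ solve Stein's equation for $A_y$, and put $g(x)=f_{x\bmod c}(x)$. Averaging over $U$ and then using the hypothesis gives
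$$\sigma^2\,\mathbf Ef_Y'(W)=\frac{\sigma^2}c\,\mathbf E[g(S+c)-g(S)]=\mathbf E[(S-\mu)f_Y(S)]+O(\delta).$$
Also,
$$|(W-\mu)f_Y(W)-(S-\mu)f_Y(S)|\le \frac{2c}\sigma+\frac{2c|S-\mu|}{\sigma^2}.$$
Hence $\Pr[W\in A_Y]-\Pr[G\in A_Y]=O(\delta+c/\sigma)$. Since the sets were arbitrary, $(Y,W)$ is within $O(\delta+c/\sigma)$ of $(Y,G)$ in total variation. By Fact 3, it is also within $O(\delta+c/\sigma)$ of $(Y,G+Y+c/2)$.

The map $(y,w)\mapsto y+c\lfloor(w-y)/c\rfloor$ sends $(Y,W)$ to $S$. It sends $(Y,G+Y+c/2)$ to $Y+c\lfloor G/c+1/2\rfloor$, which is a $c$-approximant. ∎

## 4 Proof of the Main Limit Theorem

We prove the following statement. It contains Theorem 1.1, because a $k$-SIIRV has $\lambda_b=0$ for $b\ge k$.

**Theorem 4.1.** *Let $k\ge1$ be real and $0<\epsilon\le1$. Suppose that $\sigma\ge2k$, $\sigma\ge kd/\epsilon^3$, and $\sum_{b>k}\lambda_bb^2\le\epsilon^2\sigma^2$. Then $\Delta_c(S)=O(\epsilon)$ for some positive integer $c\le kd/\epsilon^2$.*

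We may assume that $\epsilon$ is below a small absolute constant, since otherwise $c=1$ works. Then $R\ge\epsilon^{-3}$ is large.

### 4.1 Preparatory work: most steps are approximate periods

For $s\in[0,1]$, let $A$ contain each $i\in[n]$ independently with probability $s$, and put $\eta_s(b)=\mathbf E_A\,h(P_A,b)$.

**Lemma 4.2.** *There is $s\in[R^{-1/2},1/20]$ with $s\sum_b\lambda_b\eta_s(b)=O(d)$.*

*Proof.* Let $T$ be a partial sum not involving $X_i$. Write $p$ and $\bar p$ for the mass functions of $T$ and $T+X_i$. The triangle inequality for $H$ and Fact 1 give
$$\mathbf E\,h(p,B_i)=\mathbf E\,H(\tau_{X_i}p,\tau_{X_i'}p)^2\le4\,\mathbf E\,\mathrm{KL}(\tau_{X_i}p\,\|\,\bar p)=4\big(\mathrm{Ent}(T+X_i)-\mathrm{Ent}(T)\big).$$

The polynomial $F(s)=\mathbf E_A\mathrm{Ent}(S_A)$ has derivative
$$F'(s)=\sum_i\mathbf E_A\big[\mathrm{Ent}(S_{A\cup\{i\}})-\mathrm{Ent}(S_{A\setminus\{i\}})\big].$$
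Apply the first display with $T=S_{A\setminus\{i\}}$, and use $h(P_A,b)\le h(P_{A\setminus\{i\}},b)$. Summing over $i$ gives $2\sum_b\lambda_b\eta_s(b)\le4F'(s)$.

Over the interval $[R^{-1/2},1/20]$, the integral of $F'$ is $O(\log\sigma)$ by Fact 2, while the integral of $1/s$ is at least $\frac14\log R$. So $sF'(s)=O(d)$ somewhere in the interval. ∎

Fix this $s$, and write
$$\eta=\eta_s,\qquad \rho(b)=\sqrt{s\,\eta(b)}+\eta(b).$$

**Lemma 4.3.** *For all integers $b,b'$ and all $i\in[n]$,*
$$h(P,b)=O(\rho(b)^2),\qquad \|(\tau_b-1)(\tau_{b'}-1)P_{-i}\|_1=O(\rho(b)\rho(b')).$$

*Proof.* Let $m=\lfloor1/s\rfloor\ge20$. Form disjoint random blocks $A_1,\dots,A_m$ by independently assigning each index to $A_j$ with probability $s$ for each $j$, and to no block otherwise.

Call $A_j$ *good* if $h(P_{A_j},b)\le4\eta(b)$ and $h(P_{A_j},b')\le4\eta(b')$. By Markov's inequality each block is good with probability at least $1/2$. Fix an outcome with at least $m/2$ good blocks.

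Discard the block containing $i$, if there is one. Divide the remaining good blocks into two groups of at least $m/5$ blocks each, and let $p,p'$ be the mass functions of the two group sums. Lemma 2.1 gives
$$h(p,b)=O(\rho(b)^2),\qquad h(p',b')=O(\rho(b')^2).$$
Both $P$ and $P_{-i}$ are convolutions of $p*p'$ with a mass function. The claims now follow from Fact 1 and $\|f*g\|_1\le\|f\|_1\|g\|_1$. ∎

Following [DDOST13], we divide step sizes into heavy and light ones. Here the division depends on the effect of a step on the law, rather than on its weight.

**Definition 4.4.** An integer $b\ge1$ is *heavy* if $b\le k$ and $\eta(b)\le s$, and *light* otherwise. Let $\mathcal H$ and $\mathcal L$ be the two sets, and define the operator
$$D=\sum_{b\in\mathcal H}\lambda_b\,b\,(\tau_b-1).$$

For heavy $b$ we have
$$\rho(b)\le2\sqrt{s\,\eta(b)}\le2s. \tag{1}$$
The light steps carry little variance. Indeed, $k^2d/s^2\le k^2dR=\sigma^2d/R\le\epsilon^3\sigma^2$, so Lemma 4.2 gives
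$$\sum_{b\in\mathcal L}\lambda_bb^2\le\epsilon^2\sigma^2+\frac{k^2}s\sum_b\lambda_b\eta(b)=O(\epsilon^2\sigma^2). \tag{2}$$

**Lemma 4.5.** $\|DP-MP\|_1=O(\epsilon\sigma)$.

*Proof.* Since $X_i'$ is independent of $S$,
$$(MP)(x)=\sum_i\mathbf E\big[B_i\mathbf 1_{S=x}\big].$$
Split each term according to whether $|B_i|$ is light or heavy.

The light part has $\ell_1$ norm at most $\mathbf E\big|\sum_iB_i\mathbf 1_{|B_i|\in\mathcal L}\big|$. These summands are independent and symmetric, so this is $O(\epsilon\sigma)$ by (2).

In the heavy part, exchange $X_i$ and $X_i'$ on the event $B_i<0$. That part becomes
$$\sum_i\mathbf E\big[B_i\mathbf 1_{B_i\in\mathcal H}\,(\tau_{B_i}-1)\,\tau_{X_i'}P_{-i}\big].$$
If we replace $\tau_{X_i'}$ by $\tau_{X_i''}$, where $X_i''$ is a third independent copy, the expression equals $DP$. Put $B_i'=X_i'-X_i''$. By Lemma 4.3, the replacement changes the expression in $\ell_1$ norm by
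$$O(k)\sum_i\mathbf E\big[\mathbf 1_{B_i\in\mathcal H}\,\rho(B_i)\rho(B_i')\big].$$
For heavy $b$ and arbitrary $b'$, inequality (1) gives
$$\rho(b)\rho(b')\le2s\sqrt{\eta(b)\eta(b')}+2s\,\eta(b')\le s\,\eta(b)+3s\,\eta(b').$$
The variables $B_i$ and $B_i'$ have the same law. The change is therefore $O\big(ks\sum_b\lambda_b\eta(b)\big)=O(kd)=O(\epsilon^3\sigma)$. ∎

### 4.2 Choosing the period

*Proof of Theorem 4.1.* Set
$$t=\frac{kd}{2\epsilon^2\sigma^2},\qquad \ell=t\sigma .$$
Then $\ell\le\epsilon/2$ and $tkd=2\epsilon^2\ell^2$. For $0\le u\le t$, let
$$C_u=\sum_{b\in\mathcal H}b\,N_b(u),$$
where the $N_b(u)$ are independent Poisson variables of mean $u\lambda_bb$, independent of $S$. The mass function of $S+C_u$ is $P^u=\mathbf E\,\tau_{C_u}P=e^{uD}P$. Our period will be an outcome of $C_t$.

**The size of $C_t$.** By (2), $\mathbf EC_t=t\sigma^2(1-O(\epsilon^2))$. Also,
$$\operatorname{Var}C_t=t\sum_{b\in\mathcal H}\lambda_bb^3\le tk\sigma^2\le2\epsilon^2\ell^2\sigma^2 .$$
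Hence
$$\mathbf E|C_t-t\sigma^2|=O(\epsilon\ell\sigma). \tag{3}$$

**Typical outcomes act alike.** By Parseval's identity for $\sqrt P$, there is a probability measure $\nu$ on $[-\pi,\pi]$ such that $h(P,b)=\int2(1-\cos b\theta)\,d\nu(\theta)$ for all integers $b$. If $C_t'$ is an independent copy of $C_t$, then
$$\mathbf E\,h(P,C_t-C_t')=\int2\Big(1-e^{-2t\sum_{b\in\mathcal H}\lambda_bb(1-\cos b\theta)}\Big)d\nu\le2t\sum_{b\in\mathcal H}\lambda_b\,b\,h(P,b).$$
For heavy $b$, Lemma 4.3 and (1) give $h(P,b)=O(s\eta(b))$. So the right side is $O(tkd)=O(\epsilon^2\ell^2)$ by Lemma 4.2. Convexity and Fact 1 now give
$$\mathbf E\|\tau_{C_t}P-P^t\|_1\le\mathbf E\|\tau_{C_t}P-\tau_{C_t'}P\|_1=O(\epsilon\ell). \tag{4}$$

**Their average acts as on a Gaussian.** The identity $\tau_cM=M\tau_c-c\,\tau_c$ gives
$$\frac{\partial}{\partial u}P^u=e^{uD}DP=MP^u+J_u,\qquad J_u=e^{uD}(DP-MP)-\mathbf E[C_u\tau_{C_u}P].$$
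The operator $e^{uD}$ is convolution with a mass function. Thus Lemma 4.5 gives $\|J_u\|_1\le O(\epsilon\sigma)+t\sigma^2=O(\epsilon\sigma)$. Solving the differential equation separately at each $x$, we obtain
$$P^t(x)=e^{t(x-\mu)}P(x)+\int_0^te^{(t-u)(x-\mu)}J_u(x)\,du .$$

On the set $|x-\mu|\le1/t$, use $|e^y-1-y|\le y^2$ for $|y|\le1$. The sum of $|P^t-P-tMP|$ over this set is then at most $t^2\sigma^2+O(t\epsilon\sigma)=O(\epsilon\ell)$.

Off this set,
$$|P^t-P-tMP|\le t^2(x-\mu)^2(P^t+2P).$$
Since $\mathbf E(S+C_t-\mu)^2=O(\sigma^2)$, the right side sums to $O(\ell^2)$. Altogether,
$$\|P^t-P-tMP\|_1=O(\epsilon\ell). \tag{5}$$

**Conclusion.** By (3) and (4), some outcome $c$ of $C_t$ satisfies
$$\frac{|c-t\sigma^2|}{\sigma}+\|\tau_cP-P^t\|_1=O(\epsilon\ell).$$
In particular $c=t\sigma^2(1+O(\epsilon))$. So $0<c\le kd/\epsilon^2\le\epsilon\sigma$ and $\ell=O(c/\sigma)$.

Since $\|MP\|_1\le\sigma$, replacing $tMP$ by $(c/\sigma^2)MP$ in (5) costs $O(\epsilon\ell)$. Therefore $c$ satisfies the hypothesis of Lemma 3.1 with $\delta=O(\epsilon)$, and $\Delta_c(S)=O(\epsilon)$. ∎

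## 5 Proof of the Converse

Write $\varphi_T(\theta)=\mathbf Ee^{\mathrm i\theta T}$ and $\varphi=\varphi_S$. In this section $\|x\|$ is the distance from a real number $x$ to the nearest integer.

### 5.1 The period cannot be too long

The envelope of a $c$-approximant is constant on blocks of length $c$. The next lemma shows that this staircase shape always costs $\Omega(c/\sigma)$.

**Lemma 5.1.** *There is a constant $K_1$ such that every $k$-SIIRV satisfies $\Delta_c(S)\ge c/(120\sigma)$ whenever $K_1k\le c\le\sigma$.*

*Proof.* Put $\gamma=c/\sigma$, $f(x)=\sin(2\pi x/c)$ and $g(x)=e^{\mathrm i\gamma\lfloor x/c\rfloor}$. Under a $c$-approximant, $f$ and $g$ are independent. Hence
$$|\mathbf E[f(S)g(S)]-\mathbf Ef(S)\,\mathbf Eg(S)|\le6\Delta_c(S). \tag{6}$$

We have $f(x)g(x)=e^{\mathrm ix/\sigma}\psi(x/c)$, where $\psi$ is the continuous $1$-periodic function equal to $\sin(2\pi u)e^{-\mathrm i\gamma u}$ on $[0,1]$. Its Fourier coefficients are
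$$\psi_j=\frac{2\pi(1-e^{-\mathrm i\gamma})}{4\pi^2-(\gamma+2\pi j)^2}.$$
Thus $|\psi_0|\ge0.15\gamma$, and $|\psi_j|=O(\gamma/j^2)$ for $|j|\ge2$. Also $|\psi_j|\le1$ for all $j$, because $|\psi|\le1$. The Fourier series converges absolutely, so
$$\mathbf E[f(S)g(S)]=\sum_j\psi_j\,\varphi\big((\gamma+2\pi j)/c\big).$$

Since $|\varphi(1/\sigma)|\ge\mathbf E\cos((S-\mu)/\sigma)\ge1/2$, the term $j=0$ has modulus at least $0.075\gamma$. For the other terms, note that for $|\theta|\le\pi/k$,
$$|\varphi(\theta)|\le\exp\Big(-\sum_b\lambda_b(1-\cos b\theta)\Big)\le e^{-2\sigma^2\theta^2/\pi^2}.$$
For $1\le|j|\le c/(4k)$, the $j$th term is therefore at most $e^{-5j^2/\gamma^2}\le\gamma e^{-5j^2}$ in modulus. These terms total at most $0.014\gamma$. The remaining terms total $O(\gamma k/c)\le0.01\gamma$ when $K_1$ is large.

Finally, $|\mathbf Ef(S)|\le|\varphi(2\pi/c)|\le e^{-8/\gamma^2}\le0.001\gamma$. So the left side of (6) is at least $0.05\gamma$. ∎

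### 5.2 A sum whose period cannot be too short

*Proof of Theorem 1.2.* We take $K$ large and $\kappa$ small; the implied constants below depend on neither. The hypotheses say that $R\ge K/\epsilon^2$ and $\epsilon R\le k$. In particular $k\ge K$.

**The construction.** Put
$$q=\frac{\epsilon R}{10},\qquad r=\max\left\{1,\ \min\left\{\lfloor R\rfloor,\ \left\lfloor\frac{\log k}{4\log R}\right\rfloor\right\}\right\}.$$
If $r=1$, let $q_1=\lceil q\rceil$. Otherwise let $q_1,\dots,q_r$ be distinct primes in $[R,R^2]$. These exist because $r\le R$ and $R$ is large. In both cases $q_j\ge q$.

Let $Q=\prod_jq_j$. Then $Q\le k/4$, since $Q\le\lceil k/10\rceil$ in the first case and $Q\le R^{2r}\le\sqrt k$ in the second. Choose a multiple $a$ of $Q$ in $[k/4,k/2)$, and set
$$a_0=Q,\qquad a_j=a+Q/q_j\quad(1\le j\le r).$$
Let $v_j=q^2/r$ for $j\ge1$. Since $\sum_{j\ge1}v_ja_j^2\le q^2k^2\le\sigma^2/100$, we can choose $v_0>0$ so that $\sum_{j\ge0}v_ja_j^2=\sigma^2$. Define
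$$S=\sum_{j=0}^ra_jW_j,$$
where the $W_j$ are independent and $W_j$ is a sum of independent Bernoulli variables with total variance $v_j$. This is a $k$-SIIRV of variance $\sigma^2$.

Suppose that $c\le\sigma$ and $\Delta_c(S)\le\kappa\epsilon$. Lemma 5.1 gives $c/\sigma\le\max\{K_1/R,120\kappa\epsilon\}\le\epsilon$, which is one of the two required bounds. It also gives
$$\zeta:=\Delta_c(S)+c/\sigma+q^{-2}=O(\kappa+1/K)\,\epsilon. \tag{7}$$

**Peaks of $\varphi$.** Let $I_j=\lfloor q_j/q\rfloor\ge q_j/(2q)$. Choose integers $m_j$ with $m_jQ/q_j\equiv1\pmod{q_j}$. Fix $u\in\mathbb Z^r$ with $|u_j|\le I_j$ for all $j$, and put
$$\theta_u=2\pi\sum_{j\ge1}\frac{u_jm_j}{q_j},\qquad x_0=0,\qquad x_j=\frac{2\pi u_j}{q_j}.$$
Then $\theta_ua_j\equiv x_j\pmod{2\pi}$ for every $j\ge0$, and $\sum_jv_jx_j^2\le4\pi^2$. Let
$$\beta_u=\sigma^{-2}\sum_jv_ja_jx_j,\qquad \theta_u^*=\theta_u-\beta_u,\qquad \mathcal E=\sum_jv_jx_j^2-\sigma^2\beta_u^2 .$$
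By Cauchy–Schwarz, $|\beta_u|\le2\pi/\sigma$ and $0\le\mathcal E\le4\pi^2$.

For $|z|\le1$, the numbers $y_j=x_j+(z/\sigma-\beta_u)a_j$ satisfy $|y_j|=O(1/q)$ and $\sum_jv_jy_j^2=\mathcal E+z^2$. The characteristic function of a Bernoulli$(p)$ variable has squared modulus $1-2p(1-p)(1-\cos y)$. Hence $\log|\varphi_{W_j}(y)|=-v_jy^2/2+O(v_jy^4)$ for $|y|\le1$. It follows that
$$|\varphi(\theta_u^*+z/\sigma)|=e^{-(\mathcal E+z^2)/2}+O(q^{-2})\qquad(|z|\le1). \tag{8}$$

**Each peak is close to a multiple of $2\pi/c$.** Let $cZ+Y$ be a nearest $c$-approximant. Its characteristic function $\chi(\theta)=\varphi_Z(c\theta)\varphi_Y(\theta)$ is uniformly within $2\zeta$ of $\varphi$. Write $\theta_u^*=\omega+z_0/\sigma$, where $\omega$ is a nearest multiple of $2\pi/c$.

For every $y$,
$$|1-e^{\mathrm iy}|\,|\varphi_Z(y)|\le2d_{\rm TV}(Z,Z+1)=O(c/\sigma).$$
Taking $y=cz_0/\sigma\in[-\pi,\pi]$ gives $|z_0|\,|\chi(\theta_u^*)|=O(1)$. By (8), $|\chi(\theta_u^*)|=\Omega(1)$, so $z_0=O(1)$.

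Now $cZ$ differs from an $N(\mu,\sigma^2)$ variable by at most $c$, and $0\le Y<c$. Therefore
$$|\chi(\theta_u^*+z/\sigma)|=|\varphi_Y(\omega)|\,e^{-(z+z_0)^2/2}+O(c/\sigma)\qquad(|z|\le1).$$
Comparing with (8), both numbers $|\varphi_Y(\omega)|e^{-(z_0\pm1)^2/2}$ equal $e^{-(\mathcal E+1)/2}+O(\zeta)$. Their ratio is $e^{2z_0}=1+O(\zeta)$, so $z_0=O(\zeta)$.

Define
$$w_j=\frac{c\,v_ja_j}{\sigma^2},\qquad \alpha_j=\frac{c\,m_j-w_j}{q_j}\qquad(1\le j\le r).$$
Then $c\theta_u^*/(2\pi)=\sum_ju_j\alpha_j$. We have shown that, for some $\xi=O(\zeta c/\sigma)<1/4$,
$$\Big\|\sum_ju_j\alpha_j\Big\|\le\xi\qquad\text{whenever }|u_j|\le I_j\text{ for all }j. \tag{9}$$

**Conclusion.** Let $\bar\alpha_j\in[-1/2,1/2]$ be congruent to $\alpha_j$ modulo $1$. By (9), $|\bar\alpha_j|\le\xi$. Move $u$ by unit steps from $0$ to $(I_j\operatorname{sign}\bar\alpha_j)_j$. The sum $\sum_ju_j\bar\alpha_j$ increases by at most $\xi$ at each step, and by (9) it never lies in $(\xi,1-\xi)$. It therefore never exceeds $\xi$, which gives
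$$\sum_jI_j\|\alpha_j\|\le\xi .$$

Suppose that $c\le50rk/\epsilon^2$. Then $0<w_j\le c\epsilon^2/(100rk)\le1/2$. Since $cm_j$ is an integer, $\|\alpha_j\|\ge w_j/q_j$. Using $a_j\ge k/4$, we get
$$\xi\ge\frac1{2q}\sum_{j=1}^rw_j\ge\frac{cqk}{8\sigma^2}=\frac{\epsilon}{80}\cdot\frac c\sigma .$$
So $\zeta=\Omega(\epsilon)$, which contradicts (7) for suitable $\kappa$ and $K$.

Hence $c>50rk/\epsilon^2$. As $c\le\sigma$, this rules out $r=\lfloor R\rfloor$. Thus $r\ge\lfloor\log k/(4\log R)\rfloor$, which gives $d\le4r+5\le9r$. We conclude that $c\ge kd/\epsilon^2$. ∎

*Proof of Corollary 1.3.* The upper bound is trivial if $d>R$. Otherwise it is Theorem 1.1 with $\epsilon=(d/R)^{1/3}$.

For the lower bound take $\epsilon=\frac12\min\{1,(d/R)^{1/3}\}$, so that $\sigma<kd/\epsilon^3$. We have $\epsilon^2R\ge R^{1/3}/4\ge K$ when $K'$ is large. We also have $\epsilon R\le k$. This is clear if $R\le k$; if $k<R\le k^{3/2}$, then $d<2$ and $\epsilon R\le R^{2/3}\le k$. So Theorem 1.2 applies. ∎

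## 6 Learning with Long Periods

*Proof of Corollary 1.5.* We follow the strategy of [DDOST13, Section 5]: build one candidate for small variance and one for each possible period, then select among them. Arithmetic, drawing a normal variable, and evaluating the normal distribution function $\Phi$ each count as one operation.

Let the target $T$ be within $\epsilon$ of a $k$-SIIRV $S$, where we may assume that $\epsilon$ is small. Put $\Lambda=k\log_2(2k)$, so that $kd\le\Lambda$ whenever $\sigma\ge2k$.

**Low variance.** Suppose $\sigma<\Lambda/\epsilon^3$. By Bernstein's inequality, all but $2\epsilon$ of the mass of $T$ lies in an interval of length $O((\sigma+k)\log(1/\epsilon))$. With probability $0.99$, the empirical distribution of $\tilde O(k/\epsilon^5)$ samples is then $O(\epsilon)$-close to $T$. This is the first candidate.

**High variance.** Otherwise, Theorem 1.1 shows that $T$ is $O(\epsilon)$-close to some $cZ+Y$ with $c\le\Lambda/\epsilon^2\le\epsilon\sigma$. The distribution function of $T$ is then uniformly within $O(\epsilon)$ of that of $N(\mu,\sigma^2)$. With probability $0.99$, the empirical quantiles at levels $1/2$ and $\Phi(1)$ of $O(1/\epsilon^2)$ samples estimate $\mu$ and $\mu+\sigma$ to within $O(\epsilon\sigma)$.

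For each $c\le\Lambda/\epsilon^2$, form the candidate $c\hat Z+\hat Y$. Here $\hat Z$ is the discretized normal with the estimated parameters, and $\hat Y$ is independent with the empirical law of $O(\Lambda/\epsilon^4)$ samples reduced modulo $c$. By Fact 3 and the standard histogram bound, the candidate with the correct $c$ is $O(\epsilon)$-close to $T$ with probability $0.98$.

**Selection.** Given $N$ candidates, one of which is $O(\epsilon)$-close to $T$, the Scheffé tournament [DL01] selects an $O(\epsilon)$-close one with probability $0.99$. It uses $O(\epsilon^{-2}\log N)$ samples from $T$ and from each candidate, and $O(N^2\epsilon^{-2}\log N)$ comparisons of probability masses. Here $N=O(\Lambda/\epsilon^2)$, so constructing the candidates and running the tournament each take $\tilde O(k^2/\epsilon^6)$ operations. ∎

## References

[BDKY15] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.* 43:2332–2373, 2015.

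[CGS11] L. Chen, L. Goldstein, and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

[CS10] E. Croot and O. Sisask. A probabilistic technique for finding almost-periods of convolutions. *Geom. Funct. Anal.* 20, 2010.

[DDOST13] C. Daskalakis, I. Diakonikolas, R. O'Donnell, R. Servedio, and L.-Y. Tan. Learning sums of independent integer random variables. In *FOCS*, 2013.

[DH22] D. Dolgopyat and Y. Hafouta. Edgeworth expansions for independent bounded integer valued random variables. *Stochastic Process. Appl.*, 2022. arXiv:2011.14852.

[DKS16] I. Diakonikolas, D. Kane, and A. Stewart. Optimal learning via the Fourier transform for sums of independent integer random variables. In *COLT*, 2016. arXiv:1505.00662.

[DL01] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[DLS18] A. De, P. Long, and R. Servedio. Learning sums of independent random variables with sparse collective support. In *FOCS*, 2018. arXiv:1807.07013.

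[Kag01] A. Kagan. A discrete version of the Stam inequality and a characterization of the Poisson distribution. *J. Statist. Plann. Inference* 92, 2001.

[Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[Sta59] A. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2, 1959.

## A Proof of Corollary 1.4

Put $d_L=\log\sigma/\log(1/L)$. We have
$$\sigma^2\le\sum_b\lambda_bb^3=\frac12\sum_i\mathbf E|B_i|^3\le4L\sigma^3 .$$
Hence $\sigma\ge1/(4L)\ge L^{-1/2}$ and $d_L\ge1/2$. Let $\epsilon=(8Ld_L)^{1/5}\ge L^{1/5}$. We may assume that $\epsilon$, and therefore $L$, is below a small constant.

Take $k=4L\sigma/\epsilon^2\ge1$. Then
$$\sum_{b>k}\lambda_bb^2\le\frac{4L\sigma^3}{k}=\epsilon^2\sigma^2,\qquad R=\frac{\epsilon^2}{4L}\ge\frac{L^{-3/5}}4\ge L^{-1/2}.$$
It follows that $d\le2d_L=\epsilon^3R$. Theorem 4.1 gives $\Delta(S)=O(\epsilon)$.

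For the converse, fix $\epsilon$ and let $k\to\infty$. Choose $R$ to solve $2\epsilon^3R=1+\log k/\log R$, and put $\sigma=kR$. Then $R$ has order $\log k/\log\log k$, with constants depending on $\epsilon$. For large $k$, Theorem 1.2 applies, and its sum has $\Delta(S)>\kappa\epsilon$.

In that construction $r\ge2$ for large $k$, so $a_0\le\sqrt k$. The third absolute central moment of a Bernoulli variable is at most its variance. Thus, for large $k$,
$$L\sigma^3\le\sum_jv_ja_j^3\le\sqrt k\,\sigma^2+q^2k^3\le\epsilon^2k\sigma^2 .$$
So $L\le\epsilon^2/R\to0$. This gives $d_L\le d$, and hence $Ld_L\le\epsilon^2d/R=2\epsilon^5$. ∎

## B Proof of Lemma 2.1

We let a randomly chosen summand absorb the shift. If the shifted value is too unlikely for that summand, we pass the shift to the next one.

Let $T_j\sim p_j$ be independent, let $T=\sum_jT_j$, and let $p$ be the mass function of $T$. Put $\tilde p_j=\tau_bp_j$ and $\Gamma_j=\{x:\tilde p_j(x)>4p_j(x)\}$. On $\Gamma_j$ we have $\tilde p_j\le4(\sqrt{\tilde p_j}-\sqrt{p_j})^2$. Hence $\tilde p_j(\Gamma_j)\le4\eta$ and $p_j(\Gamma_j)\le\eta$.

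Define the random variables
$$f_j=\frac{\tilde p_j(T_j)}{p_j(T_j)}\mathbf 1_{T_j\notin\Gamma_j},\qquad g_j=\mathbf 1_{T_j+b\in\Gamma_j}.$$
Then $0\le f_j\le4$ and $\mathbf Eg_j\le4\eta$. Off $\Gamma_j$ we have $(\tilde p_j-p_j)^2\le9p_j(\sqrt{\tilde p_j}-\sqrt{p_j})^2$, so $\mathbf E(f_j-1)^2\le10\eta$.

For bounded $\psi$, a change of variable in $T_j$ shows that $\psi(T+b)(1-g_j)$ and $\psi(T)f_j$ have the same conditional expectation given the other summands. Read indices modulo $m$, and use the identity
$$1=(1-g_j)+g_j(1-g_{j+1})+g_jg_{j+1}.$$
With $V_j=f_j+g_jf_{j+1}$, this gives
$$\mathbf E\psi(T+b)=\mathbf E[\psi(T)V_j]+\mathbf E[\psi(T+b)g_jg_{j+1}].$$

Let $V=\frac1m\sum_jV_j$ and $v(x)=\mathbf E[V\mid T=x]$. Averaging over $j$ shows that $\tau_bp-vp$ is nonnegative, with total mass
$$\delta:=1-\mathbf EV\le\min\{1,16\eta^2\}.$$

Each $V_j$ satisfies $\mathbf E(V_j-1)^2=O(\eta)$, and is uncorrelated with all but at most two of the others. So $\operatorname{Var}V=O(\eta/m)$. Therefore
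$$H(p,vp)^2\le\mathbf E(v(T)-1)^2\le\operatorname{Var}V+\delta^2,\qquad H(vp,\tau_bp)^2\le\delta .$$
The triangle inequality gives $h(p,b)=O(\eta/m+\eta^2)$. ∎
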